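# Saturation of iterated local averaging on arbitrary designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local averaging cannot profit from smoothness beyond a fixed order. The standard remedy is to smooth the residuals and add the result back, but the known guarantees for a fixed number of such rounds require a regular design. We determine what a fixed number of rounds can achieve with no assumption on the design. For any $m$ inputs in $[0,1]^d$ and any smoothness $s<2r$, we construct nonnegative weights whose $r$-fold iteration attains the minimax rate $m^{-2s/(2s+d)}$, with no logarithmic factor. If the bias must be small at every input, no nonnegative weights can exceed the order $2r$. In mean square, however, this barrier disappears, and two rounds suffice for every $s$. Two different averages give the exact minimax rate in $O(m)$ operations. One average used twice gives it up to logarithmic factors.

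**Keywords:** local averaging, saturation, Landweber iteration, twicing, distribution-free regression

## I. Introduction

Many of the simplest learning rules predict by taking a convex combination of observed outputs. Kernel, nearest neighbor and partitioning estimates are of this kind [2], [3]. They need little or no training, and for Lipschitz regression functions such rules attain the optimal rate under every distribution on the cube. Their weakness is saturation: beyond a certain point, extra smoothness no longer improves the rate.

### A. Motivations

Smoothing the residuals is known as twicing [4], $L_2$ boosting [5], Landweber iteration, or iterated Boolean summation [7]. Under favorable conditions each round gains two orders of smoothness. Park, Lee and Ha [6] proved this for the univariate Nadaraya–Watson estimate, at interior points, when the design density is positive and $(s-1)$-smooth.

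Lin, Zeng and Zhang [1] aimed at much more. Their constructive feed-forward network (CFN) averages the outputs over Voronoi cells and iterates on the residuals. They assert that $r\ge s$ rounds give the exact minimax rate for every $s$ and *every* input distribution. As shown in Section III-B, this assertion fails for their weights when $s>1$. The question behind it remains. Can a fixed number of rounds of local averaging be optimal on every design, and how many rounds does it take?

The difficulty is that on an irregular design, the bias of an ordinary local average is itself irregular. Smoothing it again gains nothing in order.

### B. Contributions

First, we show that suitably chosen weights attain the exact minimax rate on every design whenever $r>s/2$. This is the guarantee sought in [1], with about half as many rounds.

Second, we show that $2r$ is the exact saturation order when the bias is measured uniformly. The lower bound covers all nonnegative weights, however they depend on the inputs.

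Third, we show that this order is not a limit for the mean squared error. One round saturates at order two, but two rounds do not saturate at all.

### C. Outline

Section II defines the iteration and constructs the simplest of our estimators. Section III states the results and compares them with earlier work. Section IV contains the proofs, and Section V concludes.

## II. Construction of a Two-Round Estimator

### A. Smoothers and Residual Iteration

A *design* is any list $x_1,\dots,x_m\in[0,1]^d$, with repetitions allowed. We identify a function with its vector of values on the design, and write $\operatorname{av}_B g$ for the mean of $g$ over an index set $B$.

A *smoother* is a square matrix with nonnegative entries and row sums one. It may depend on the inputs but not on the outputs. Starting from $\hat y^0=0$, the iteration $\hat y^k=\hat y^{k-1}+S_k(y-\hat y^{k-1})$ gives $\hat y^r=Hy$, where
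$$H=I-(I-S_r)\cdots(I-S_1).\tag{1}$$
When one smoother is used throughout, we write $H_r(S)=I-(I-S)^r$.

Let $\mathcal P$ be the space of polynomials of degree at most $\lceil s\rceil$, and let $q=\dim\mathcal P$.

### B. Pivots

Let $k\ge1$, let $B$ be an index set with $|B|>qk$, and put $q'=\dim\mathcal P|_B$. We use a block version of Gaussian elimination with pivoting, in the spirit of discrete Leja points [10].

For $l=1,\dots,q'$, choose a nonzero $p_l\in\mathcal P|_B$ annihilated by the functionals $\lambda_1,\dots,\lambda_{l-1}$ already defined. Let $U_l\subset B$ consist of $k$ indices at which $|p_l|$ is largest, and set
$$\lambda_l(g)=\operatorname{av}_{U_l}\big(g\operatorname{sgn}p_l\big).$$
Scale $p_l$ so that $\lambda_l(p_l)=1$. The members of $\bigcup_l U_l$ are the *pivots*.

The matrix $(\lambda_{l'}(p_l))$ is triangular, has unit diagonal, and has entries in $[-1,1]$. Also $|p_l(x_i)|\le1$ whenever $i$ is not a pivot. Back substitution therefore gives, for each such $i$, coefficients with
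$$p(x_i)=\sum_l a_l(i)\lambda_l(p)\quad(p\in\mathcal P),\qquad |a_l(i)|\le2^q.\tag{2}$$

### C. The Two Averages

Group the non-pivots into *cells* according to the integer vector $(\lfloor q'a_l(i)\rfloor)_l$. The number of cells is bounded in terms of $q$. For $i$ in a cell $D$, define
$$(S_1g)_i=\sum_{l}\Big[\frac1{q'}\operatorname{av}_{U_l}g+\big(a_l(i)-\operatorname{av}_Da_l\big)\lambda_l(g)\Big],\qquad (S_2g)_i=\operatorname{av}_Dg.\tag{3}$$
The weights of $S_1$ are nonnegative because $|a_l(i)-\operatorname{av}_Da_l|\le1/q'$. They sum to one by (2) with $p=1$.

The purpose of (3) is to make the bias of $S_1$ on a polynomial constant on each cell. The second round then removes it.

### D. Summary

**Algorithm 1.**

1. Let $J$ be the least integer with $2^{J(2s+d)}\ge m$. Declare all indices active.
2. For $j=J,J-1,\dots,0$, put $k_j=\lceil4^{sj}\rceil$. In each dyadic cube of side $2^{-j}$ with more than $qk_j$ active indices, select pivots among them with $k=k_j$. Define the rows (3) for the non-pivots and deactivate those indices.
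3. At most $q$ indices remain active. Give them identity rows in $S_1$ and $S_2$.
4. Return $S_1y+S_2(y-S_1y)$.

At most $qk_j2^{jd}$ indices are active after level $j$. Hence $O(2^{j(2s+d)})$ indices enter level $j$. With linear-time selection, and with rounding counted as an operation, the total cost is $O(m)$ for fixed $s$ and $d$.

## III. Theoretical Behavior

### A. Assumptions and Main Results

Write $s=u+\theta$ with $u$ a nonnegative integer and $0<\theta\le1$. Let $\mathcal F^s$ consist of the functions on $[0,1]^d$ whose derivatives of order at most $u$ are bounded by one, and whose derivatives of order $u$ are $\theta$-Hölder with constant one. Define
$$\begin{aligned}\mathcal R(H)&=\sup_{f\in\mathcal F^s}\frac1m\|Hf-f\|_2^2+\frac1m\|H\|_F^2,\\ \mathcal R_\infty(H)&=\sup_{f\in\mathcal F^s}\|Hf-f\|_\infty^2+\frac1m\|H\|_F^2.\end{aligned}\tag{4}$$
The two terms are the approximation error and the sample error. Under centered, uncorrelated noise of unit variance, $\mathcal R(H)$ is the worst-case mean squared error of $Hy$. The criterion $\mathcal R_\infty$ requires in addition that the bias be small at every input.

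Throughout, $m\ge2$. Constants $C,c>0$ depend only on $s,d,r$ unless stated otherwise. They never depend on the design.

**Theorem 1.** *Let $0<s<2r$. For every design there are smoothers $S$ and $S'$ with*
$$\mathcal R(H_r(S))\le Cm^{-\frac{2s}{2s+d}},\qquad \mathcal R_\infty(H_r(S'))\le C\Big(\frac{\log m}{m}\Big)^{\frac{2s}{2s+d}}.$$

**Theorem 2.** *Let the design be the grid $\{1/k,2/k,\dots,1\}^d$, so that $m=k^d$. For every $s>0$ and every smoother $S$,*
$$\mathcal R_\infty(H_r(S))\ge c\,m^{-\frac{4r}{4r+d}}.$$
*The same bound holds for $\mathcal R(H_r(S))$ if $r=1$. It also holds for $\mathcal R(H_r(S))$ if $\sup_{t\ge0}\|S^t\|_2\le\Gamma$, with $c$ then depending on $\Gamma$.*

**Theorem 3.** *Let $s>0$, and let the design be arbitrary.*

*(i) The two-round estimator of Algorithm 1 satisfies $\mathcal R(H)\le Cm^{-\frac{2s}{2s+d}}$.*

*(ii) There is a single smoother $S$ such that, for every $r\ge2$,*
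$$\mathcal R(H_r(S))\le Cm^{-\frac{2s}{2s+d}}(\log m)^\gamma,\qquad\gamma=\gamma(s,d).$$

Define the *saturation order* as the supremum of those $s$ for which $H_r(S)$ can attain $m^{-2s/(2s+d)+o(1)}$ on all designs. The theorems determine it in every case.

| Criterion | $r=1$ | $r\ge2$ |
|---|---|---|
| Uniform bias, $\mathcal R_\infty$ | $2$ | $2r$ |
| Mean square, $\mathcal R$ | $2$ | $\infty$ |

The upper bounds also apply to prediction. Given a new input $x$, add it to the design with output $0$, order the $m+1$ inputs at random, and let $\hat f(x)$ be its fitted value.

**Corollary.** *Let the sample be i.i.d. from any distribution $\rho$ on $[0,1]^d\times[-M,M]$ whose regression function $f_\rho$ lies in $\mathcal F^s$. With Algorithm 1, or with $r>s/2$ rounds of the smoother $S$ of Theorem 1,*
$$\mathbf E\int(\hat f-f_\rho)^2\,d\rho_X\le C(1+M^2)\,m^{-\frac{2s}{2s+d}}.$$
*Twicing the smoother of Theorem 3(ii) gives the same bound times $(\log m)^\gamma$.*

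The rate $m^{-2s/(2s+d)}$ is the minimax rate [3, Ch. 3].

### B. Remarks and Comparisons

We first explain why Theorem 1 of the arXiv version of [1] fails for $s>1$. A CFN of any order depends on $x$ only through the partition-based distance from $x$ to the first center. Within the Voronoi cell of a center $\xi$, that distance depends only on $|x-\xi|$. Take the uniform distribution, and let $f_\rho$ be the first coordinate. The $n$ quasi-uniform cells contain centered balls of radius $cn^{-1/d}$, which together fill a fixed fraction of the cube. On each ball, a radial function misses $f_\rho$ by at least $cn^{-2/d}$ in mean square. With the prescribed $n\sim m^{d/(2s+d)}$, the error is therefore at least $cm^{-2/(2s+d)}$, whatever the activation function and the number of rounds. We use no result of [1].

The closest positive result is [6], which obtains order $2r$ in one dimension, away from the boundary, under a smooth positive density. Theorem 1 removes all three restrictions for $s<2r$. The optimal rates in [5] and [8] use spline smoothers, which have signed weights, and a number of rounds that grows with $m$. Distribution-free optimal rates are also known for piecewise polynomial least squares [3, Ch. 19]. What is new here is that a fixed number of rounds of nonnegative averaging suffices.

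For Bernstein operators, the saturation of iterated Boolean sums was studied by Gonska and Zhou [7]. Theorem 2 gives the corresponding barrier for all smoothers. Its proof combines Korovkin's test functions [9] with the Landau–Kolmogorov inequality.

Theorems 2 and 3(ii) are compatible because the smoother of Theorem 3(ii) moves its bias onto very few inputs. For $s>4$, Theorem 2 shows that no symmetric or doubly stochastic smoother can match it in two rounds.

## IV. Proofs

We use two elementary facts. First, if $f\in\mathcal F^s$ and $p$ is its Taylor polynomial at $x'$, then
$$|f(x)-p(x)|\le C|x-x'|^s.\tag{5}$$
Second, if a smoother has column sums at most $C$, then $\|S\|_2\le\sqrt C$ by Schur's test. Since $H_r(S)$ is $S$ times a polynomial in $S$, it then follows that
$$\|H_r(S)\|_F^2\le C\operatorname{rank}S.\tag{6}$$

### A. Proof of Theorem 3(i)

By (1), $H=S_2+(I-S_2)S_1$. If $i$ lies in a cell $D$ formed at level $j$, then (3) gives
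$$(Hg)_i=\operatorname{av}_Dg+\sum_l\big(a_l(i)-\operatorname{av}_Da_l\big)\lambda_l(g).$$
By (2), this row reproduces $\mathcal P$. It is supported in a cube of side $2^{-j}$ and has $\ell_1$ norm at most two. By (5), its bias is at most $C2^{-js}$. Its squared $\ell_2$ norm is at most $2/|D|+2/k_j$.

Level $j$ has at most $C2^{j(2s+d)}$ rows and $C2^{jd}$ cells. It therefore contributes at most $C2^{jd}$ to $m\mathcal R(H)$. The identity rows contribute at most $q$. Summing over $j\le J$ gives $m\mathcal R(H)\le Cm^{d/(2s+d)}$. ∎

### B. Stable Polynomial Fitting

The first part of the next lemma is a regularized form of the outlier removal of Dunagan and Vempala [11].

**Lemma 1.** *Let $B$ be a nonempty index set, let $0<\delta,\eta\le1/2$, and let $L^2\ge q\delta^{-1}\log((q+1)/\eta^2)$. There are a set $B^\circ\subset B$ with $|B^\circ|\ge(1-\delta)|B|$ and a Euclidean norm $[\,\cdot\,]$ on $\mathcal P|_B$ such that*
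$$L^{-1}\max_{B^\circ}|p|\le[p]\le2\max_B|p|.\tag{7}$$
*Suppose further that a nonempty set $G\subset B^\circ$ satisfies*
$$\operatorname{av}_{B^\circ}p^2\le4\operatorname{av}_Gp^2+\tfrac12[p]^2\qquad(p\in\mathcal P).\tag{8}$$
*Then there is a linear map $Q:\mathbb R^G\to\mathcal P|_B$ with*
$$Q1=1,\qquad[Qg]\le18L\operatorname{av}_G|g|,\qquad[p-Qp]\le6\eta\max_B|p|.\tag{9}$$

*Proof.* By John's theorem, $\mathcal P|_B$ has a Euclidean norm with $\|p\|_B\le\max_B|p|\le\sqrt q\,\|p\|_B$. Start with $B^\circ=B$ and put
$$[p]^2=\frac1{|B|}\sum_{i\in B^\circ}p(x_i)^2+\eta^2\|p\|_B^2 .$$
As long as $|p(x_i)|>L[p]$ for some $p$ and some $i\in B^\circ$, remove that $i$ and update the form. Each removal multiplies the determinant of the form, relative to $\|\cdot\|_B$, by at most $1-L^2/|B|$. This determinant always lies between $\eta^{2q}$ and $(q+1)^q$. Hence at most $\delta|B|$ indices are removed, and (7) holds at the end.

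Put $[p]_G^2=\operatorname{av}_Gp^2+\eta^2\|p\|_B^2$. By (8), $[p]^2\le8[p]_G^2$. Define the ridge fit $Rg$ by requiring $[Rg,p]_G=\operatorname{av}_G(gp)$ for all $p$. Taking $p=Rg$ and using (7) gives $[Rg]\le8L\operatorname{av}_G|g|$. For $e=p-Rp$,
$$[e]_G^2=\eta^2\langle p,e\rangle_B\le\eta\|p\|_B[e]_G,$$
so $[e]\le\sqrt8\,\eta\max_B|p|$. The map $Qg=\operatorname{av}_Gg+R(g-\operatorname{av}_Gg)$ now satisfies (9). ∎

Whenever the lemma is applied, $\psi$ denotes a vector of polynomials whose restrictions to $B$ form an orthonormal basis for $[\,\cdot\,]$. Thus $|\psi|\le L$ on $B^\circ$, and every $p$ equals $\langle c,\psi\rangle$ on $B$ for a vector $c$ with $|c|=[p]$.

### C. Proof of Theorem 3(ii)

We arrange the inputs in layers of geometrically decreasing size. Each layer averages over the next, in such a way that the first-round bias is reproduced in the second round.

*Construction.* Put $h=m^{-1/(2s+d)}$ and $\nu=\lceil\log_2m\rceil$. Cover $[0,1]^d$ by $Ch^{-d}$ disjoint cubes of side $h$. In each cube, apply Lemma 1 with $\delta=1/2$, $\eta=1/m$ and $L=C\sqrt{\log m}$. Set $B^\circ$ aside and repeat on the remaining indices. This partitions the design into at most $C\nu h^{-d}$ blocks. The smoother will be block diagonal.

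Fix a block $B^\circ$ of size $N$, and let $\omega=1/(108L(\nu+1))$. Partition the block into $N_0\le(CL/\omega)^q$ clusters $D$, on each of which $\psi$ has diameter at most $\omega$. In each cluster choose disjoint sets $D_1,D_2,\dots$ with $|D_t|=\lfloor2^{-t}|D|\rfloor$. The layers are $G_t=\bigcup_DD_t$. Let $t_0$ be the largest $t\ge1$ with $2^{-t}N\ge N_0L^2/\omega$, or $0$ if there is none. Note that $t_0\le\nu$.

For $1\le t\le t_0$, the cluster proportions in $G_t$ and in $B^\circ$ differ in $\ell_1$ by at most $2N_0/(2^{-t}N)\le2\omega/L^2$. Hence, for $[p]\le1$,
$$|\operatorname{av}_{G_t}p-\operatorname{av}_{B^\circ}p|\le3\omega,\qquad|\operatorname{av}_{G_t}p^2-\operatorname{av}_{B^\circ}p^2|\le2L\omega+2\omega\le\tfrac12 .$$
So $G_t$ satisfies (8). Let $Q_t$ be the corresponding map.

Call $i$ *regular* if $i\in D_t$ with $1\le t<t_0$ and $D_{t+1}\ne\varnothing$. The other indices of the block form a set $E$ with
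$$|E|\le4N_0L^2/\omega+N_0(\nu+1).$$
Give these indices identity rows. For $1\le t\le\nu$ set $\kappa_t=1/(2\nu+2-t)$, so that
$$(1-\kappa_t)\kappa_{t+1}=\kappa_t.\tag{10}$$
Write $\bar p=\operatorname{av}_{B^\circ}p$. For regular $i\in D_t$, define
$$v_i(p)=(1-\kappa_t)\big(p(x_i)-\operatorname{av}_{D_{t+1}}p\big)+\kappa_t\big(\bar p-\operatorname{av}_{G_{t+1}}p\big),$$
$$(Sg)_i=(1-\kappa_t)\operatorname{av}_{D_{t+1}}g+\kappa_t\operatorname{av}_{G_{t+1}}g+v_i(Q_{t+1}g).$$
We have $v_i(1)=0$ and $|v_i(p)|\le3\omega[p]$. By (9),
$$|v_i(Q_{t+1}g)|\le54L\omega\operatorname{av}_{G_{t+1}}|g|\le\kappa_t\operatorname{av}_{G_{t+1}}|g|.$$
Thus $S$ is a smoother.

*Bounding the sample error.* We have $|D_t|\le3|D_{t+1}|$ whenever $D_{t+1}\neq\varnothing$, so the column sums are bounded by an absolute constant. On one block, the rank is at most $|E|+\nu(N_0+q+1)\le C(\log m)^{\gamma'}$, where $\gamma'=\gamma'(s,d)$. By (6),
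$$\|H_r(S)\|_F^2\le Ch^{-d}(\log m)^{\gamma'+1}.$$

*Bounding the approximation error.* Put $A=I-S$, and let $p$ be the Taylor polynomial of $f$ at a point of the block. It is bounded by $C$ on the unit cube. For regular $i\in G_t$, (9) gives
$$(Sp)_i=(1-\kappa_t)p(x_i)+\kappa_t\bar p+O(1/m).$$
Let $g=\kappa_t(p-\bar p)$ on $G_t$ for $t\le t_0$, and let $g=0$ elsewhere. Then $Ap=g+e+O(1/m)$, where $e$ is bounded and supported on $E$.

The row of a regular $i\in G_t$ is supported on $G_{t+1}$. Hence, by (10),
$$(Sg)_i=\kappa_{t+1}(1-\kappa_t)(p(x_i)-\bar p)+O(1/m)=g_i+O(1/m).$$
The rows of $A$ indexed by $E$ vanish, so $Ag=O(1/m)$ on the whole block. Since $\|A\|_2\le C$, we obtain $\|A^rp\|_2^2\le C(|E|+1)$ for $r\ge2$. By (5), $\|A^r(f-p)\|_2^2\le CNh^{2s}$.

Summing over the blocks gives
$$\mathcal R(H_r(S))\le Ch^{2s}+Cm^{-1}h^{-d}(\log m)^{\gamma'+1},$$
which proves the theorem. ∎

### D. A Covering Lemma

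The proof of Theorem 1 uses three published results.

**(F1)** *Yomdin–Gromov lemma* [12], [13, §1.1]. A semialgebraic subset of $[-1,1]^q$ of dimension at most $d$ is covered by the images of at most $C$ maps $(0,1)^d\to\mathbb R^q$ of $C^2$ norm at most $C$. The constant depends only on $d$, $q$, and the number and degrees of the defining polynomials.

**(F2)** *Self-concordant barriers* [14, Ch. 2]. The interior of a convex body $K\subset\mathbb R^{d+1}$ carries a convex function $F$ with positive definite Hessian and the following properties. Put $\|v\|_z^2=v^\top\nabla^2F(z)v$. If $a=\|w-z\|_z<1$, then $w\in\operatorname{int}K$ and
$$(1-a)\|\cdot\|_z\le\|\cdot\|_w\le(1-a)^{-1}\|\cdot\|_z.$$
Moreover, $\langle\nabla F(z),w-z\rangle\le C(d)$ for all $w\in K$.

**(F3)** *Zero sets* [15]. The zero set of a nonzero polynomial of degree at most $k$ meets at most $C(k,d)N^{d-1}$ of the $N^d$ cubes of a regular grid.

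**Lemma 2.** *Let $\Phi$ be a map with at most $q$ coordinates, all in $\mathcal P$. Let $Y$ be a finite subset of $\Phi(\mathbb R^d)$ contained in the unit ball, and let $0<\epsilon\le1$. Then $Y$ can be divided into at most $C\epsilon^{-d}$ groups of diameter at most $C\epsilon$. Each group lies within distance $C\epsilon^2$ of the convex hull of at most $C$ points of $Y$, called its nodes.*

The argument is a variant of the covering of convex bodies by Macbeath regions [16], with a volume estimate of the kind used in Hilbert geometry [17].

*Proof.* By quantifier elimination, the description of $\Phi(\mathbb R^d)$ has complexity bounded in terms of $d$ and $s$. By (F1), we may therefore assume that $Y=\{\varphi(t_i)\}$ for a single chart $\varphi$. Put $z_i=(t_i,|t_i|^2)$, and let $K$ be the closed $\epsilon^2$-neighborhood of $\operatorname{conv}\{z_i\}$. Take $F$ from (F2), and put $d\mu=\sqrt{\det\nabla^2F}\,dz$.

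Consider the points of $K$ whose distance from $\partial K$ lies between $\tau$ and $2\tau$. This layer has volume at most $C\tau$, and $|\nabla F|\le C/\tau$ on it. Since $\nabla F$ is injective, the integral of $\det\nabla^2F$ over the layer is at most $C\tau^{-d-1}$. By Cauchy–Schwarz, the layer has $\mu$-measure at most $C\tau^{-d/2}$. Summing over dyadic $\tau$ gives
$$\mu\{z\in K:\operatorname{dist}(z,\partial K)\ge\epsilon^2/2\}\le C\epsilon^{-d}.$$

Let $a=1/(6\sqrt{d+1})$. By (F2) and convexity, each ellipsoid $\{w:\|w-z_i\|_{z_i}\le a\}$ lies in this set and has $\mu$-measure at least $c$. A maximal disjoint family of these ellipsoids thus has at most $C\epsilon^{-d}$ members. By maximality and (F2), every $z_i$ satisfies $\|z_i-z^*\|_{z^*}\le3a$ for the center $z^*=(t^*,|t^*|^2)$ of some member. Group the points according to $z^*$.

Let $e_1,\dots,e_{d+1}$ be orthonormal for $\|\cdot\|_{z^*}$. The $z_i$ of the group lie in the convex hull of the points $z^*\pm e_l/2\in K$. By Carathéodory's theorem, each of these points is within $\epsilon^2$ of a convex combination of $d+2$ of the $z_j$. Take the corresponding $\varphi(t_j)$ as nodes. Every $i$ in the group then has convex weights $w_j$ on the nodes with $|\sum_jw_jz_j-z_i|\le\epsilon^2$. Consequently
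$$\Big|\sum_jw_j(t_j-t_i)\Big|\le\epsilon^2,\qquad\sum_jw_j|t_j-t_i|^2\le C\epsilon^2 .$$
Taylor's formula gives $|\sum_jw_j\varphi(t_j)-\varphi(t_i)|\le C\epsilon^2$.

Finally, the convex function $(t,b)\mapsto|t|^2-b$ vanishes at every $z_j$, so it is at most $C\epsilon^2$ on $K$. At the point $2z^*-z_i\in K$ it equals $2|t_i-t^*|^2$. This gives the bound on the diameter. ∎

### E. Proof of Theorem 1

It is enough to treat half of the inputs at a time.

**Proposition.** *Let $s<2r$ and $0<h\le1$. Every design has a set $\mathcal I$ containing at least half of its indices, and a smoother $S$ on $\mathcal I$, such that*
$$\|H_r(S)\|_F^2\le Ch^{-d},\qquad\sup_{f\in\mathcal F^s}\|(I-S)^rf\|_\infty\le Ch^s.$$

To deduce the theorem, apply the proposition repeatedly to the remaining indices and form the block diagonal smoother. Suppose $m_t\le2^{-t}m$ indices remain at stage $t$. The choice $h=m_t^{-1/(2s+d)}$ gives
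$$m\mathcal R\le C\sum_tm_t^{d/(2s+d)}\le Cm^{d/(2s+d)}.$$
Using $h=(\log m/m)^{1/(2s+d)}$ in each of the $O(\log m)$ stages gives the bound for $\mathcal R_\infty$.

We now prove the proposition. The plan is to make $I-S$ nearly preserve the piecewise polynomials of every scale $\ell$, and shrink them by almost $(h/\ell)^2$.

Fix $\alpha$ and $\beta$ with $s/r<\alpha<2\beta<2$. Let $j_0=j_0(s,d,r)$ be large enough for the inequalities below. The constants in Steps 1–3 do not depend on $j_0$. Put $\ell_{j_0}=h$ and $\ell_j=2^j\ell_{j-1}$, and let $J$ be the last index with $\ell_J\le1$. Set
$$\epsilon_j=2^{-\beta j},\qquad\eta_j=2^{-j^3},\qquad L_j=j^3.$$
For $j_0\le j\le J$, let $\kappa_j$ be proportional to $(h/\ell_j)^\alpha$, with $\sum_j\kappa_j=1$. Then
$$\kappa_j=2^{-\alpha j}\kappa_{j-1},\qquad2^{-2j^2}\le\kappa_j\le(h/\ell_j)^\alpha.\tag{11}$$

**Step 1: nested classes.** We construct families $\mathcal B_J,\dots,\mathcal B_{j_0}$ of disjoint nonempty index sets, called classes. Each class of $\mathcal B_j$ lies in a cube of side $\ell_j$. The family $\mathcal B_J$ is the partition induced by a grid of mesh $\ell_J$.

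Given $B\in\mathcal B_j$ with $j>j_0$, write $\epsilon=\epsilon_j$ and $L=L_j$. The children of $B$ in $\mathcal B_{j-1}$ are obtained as follows.

(a) Apply Lemma 1 with $\delta=j^{-2}$ and $\eta=\eta_j$, and put $\Phi=\psi/L$. Divide $B^\circ$ into *atoms* by a grid of mesh $\epsilon^2$ in the values of $\Phi$. Discard $B\setminus B^\circ$, and discard every atom with fewer than $\epsilon^{2q+1}|B|$ indices. These atoms contain at most $3^q\epsilon|B|$ indices in total.

(b) Apply Lemma 2 to the values of $\Phi$ at the remaining inputs. Consider a group, one of its inputs $x^*$, and an affinely independent set $\Lambda$ of its nodes. Let $b_v(x)$, $v\in\Lambda$, be the barycentric coordinates of the orthogonal projection of $\Phi(x)$ onto the affine hull of $\Lambda$. Put
$$\lambda_v=\frac{b_v+\epsilon^2}{1+|\Lambda|\epsilon^2}.$$
These functions belong to $\mathcal P$ and sum to one. For integers $1\le n_v\le Cj$, define a *region* as the set of $x$ satisfying
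$$\begin{gathered}|x-x^*|\le CL\epsilon\ell_j,\qquad|\Phi(x)-\Phi(x^*)|\le C\epsilon,\\ \Big|\Phi(x)-\sum_v\lambda_v(x)v\Big|\le C\epsilon^2,\qquad2^{-n_v}\le\lambda_v(x)\le2^{1-n_v}\quad(v\in\Lambda).\end{gathered}\tag{12}$$
With one $x^*$ fixed per group, there are at most $Cj^{q+1}\epsilon^{-d}$ regions.

The regions cover the remaining inputs. Indeed, take an input $x$ of the group. The point nearest to $\Phi(x)$ in the convex hull of the nodes lies in the relative interior of some simplex $\operatorname{conv}\Lambda$. It is therefore the projection of $\Phi(x)$ onto the affine hull of $\Lambda$. Together with Lemma 2, this gives the last three conditions. The first follows from the second by applying (7) to the coordinates of $(x-x^*)/\ell_j$.

(c) Divide the cube of $B$ into $2^{jd}$ subcubes of side $\ell_{j-1}$. If a subcube is contained in a region, its remaining indices form one child, attached to that region. In every other subcube, assign each remaining index to a region containing its input, and form one child for each region used.

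If a region meets a subcube without containing it, then one of its defining polynomials is nonzero and vanishes somewhere in that subcube. By (F3) and the first condition in (12), this happens for at most $C(L\epsilon2^j)^{d-1}$ subcubes per region.

(d) For each atom containing a node, take its largest intersection with a child and split it off as a separate child, attached to the same region. For a node $v$ in that atom, call this child $D_v$.

Since $\epsilon2^j=2^{(1-\beta)j}$, the number of children is at most
$$2^{jd}+Cj^{q+1}\epsilon^{-d}(L\epsilon2^j)^{d-1}+C\epsilon^{-d}\le2^{jd}(1+j^{-2}).$$
The product of the factors $1+j^{-2}$ converges, so
$$|\mathcal B_j|\le C\ell_j^{-d}.\tag{13}$$
Moreover, $|D_v|\ge2^{-Cj}|B|$, and $|\Phi-v|\le C\epsilon^2$ on $D_v$.

Let $\mathcal I$ be the union of the classes in $\mathcal B_{j_0}$, and write $B^*=B\cap\mathcal I$. A class of level $j$ loses a fraction at most $j^{-2}+3^q\epsilon_j$ when its children are formed. These fractions sum to less than $1/2$. Hence $|B^*|\ge|B|/2$ for every class, and $\mathcal I$ contains at least half of the indices.

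**Step 2: operators on $\mathbb R^{\mathcal I}$.** Let $P_j$ average over the sets $B^*$, $B\in\mathcal B_j$.

For a vector $g$ on $\mathcal I$, let $\|g\|_{(j)}$ be the infimum of $\max_{B\in\mathcal B_j}\max_B|p_B|$ over all families $p_B\in\mathcal P$ with $p_B=g$ on $B^*$. It is infinite if there is no such family. Then
$$\|g\|_\infty\le\|g\|_{(j-1)}\le\|g\|_{(j)}.$$

Fix $B\in\mathcal B_j$ with $j>j_0$. By (12), a polynomial $p$ oscillates by at most $CL\epsilon[p]$ on each child. Each child keeps half of its indices, and $p^2\le L^2[p]^2$ on the discarded atoms. Therefore
$$\operatorname{av}_{B^\circ}p^2\le4\operatorname{av}_{B^*}p^2+CL^2\epsilon[p]^2,$$
so $G=B^*$ satisfies (8). Let $Q_j$ act on each $B^*$ by the map of Lemma 1. Then $Q_j1=1$. Since the children of $B$ lie in $B^\circ$, (7) and (9) give
$$\|Q_jg\|_{(j-1)}\le18L_j^2\|g\|_\infty,\qquad\|(I-Q_j)g\|_{(j-1)}\le6L_j\eta_j\|g\|_{(j)}.\tag{14}$$

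Next put $T_J=P_J$. For $i$ in a child $D$ of $B$, use the functions $\lambda_v$ of its region to define
$$(T_{j-1}g)_i=\tfrac12\operatorname{av}_{D^*}g+\sum_v\Big(\lambda_v(x_i)-\tfrac12\operatorname{av}_{D^*}\lambda_v\Big)\operatorname{av}_{D_v^*}g .$$
By the last condition in (12), this is a convex combination at every $i\in D$. It is also a polynomial in $x_i$. Thus each $T_j$ is a smoother, with column sums at most $2^{Cj}$, and
$$T_j\ge\tfrac12P_j,\qquad\|T_jg\|_{(j)}\le\|g\|_\infty.\tag{15}$$
Here and below, matrix inequalities and absolute values are entrywise.

The third condition in (12), together with $|\Phi-v|\le C\epsilon^2$ on $D_v$, gives $|T_{j-1}\Phi-\Phi|\le C\epsilon^2$ on $B^*$. Hence
$$|(I-T_{j-1})p|\le CL_j\epsilon_j^2[p]\quad\text{on }B^*.\tag{16}$$

**Step 3: the smoother.** Define
$$A_{j_0}=\kappa_{j_0}(I-T_{j_0}),\qquad A_j=A_{j-1}(I-Q_j)+\kappa_j(I-T_j),\tag{17}$$
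and put $A=A_J$ and $S=I-A$. Each $A_j$ is block diagonal with respect to $\mathcal B_j$ and annihilates constants. Also
$$S=\sum_j\kappa_jT_j+\sum_{j>j_0}A_{j-1}Q_j.\tag{18}$$
We prove by induction on $j$ that
$$|A_{j-1}Q_j|\le\tfrac12\kappa_jP_j.\tag{19}$$

If (19) holds at all levels up to $k$, then summing (17) gives $\|A_k\|_\infty\le3$. A column of $Q_j$ is supported on one set $B^*$, where it equals a polynomial $p$ with $[p]\le18L_j/|B^*|$. By (17),
$$A_{j-1}p=\kappa_{j-1}(I-T_{j-1})p+A_{j-2}(I-Q_{j-1})p,$$
where the last term is absent if $j=j_0+1$. We have $\|p\|_{(j-1)}\le L_j[p]$ by (7). Hence (14) and (16) give
$$|A_{j-1}p|\le\frac{CL_j^3(\kappa_{j-1}\epsilon_j^2+\eta_{j-1})}{|B^*|}\le\frac{\kappa_j}{2|B^*|}.$$
The last inequality uses (11), $\alpha<2\beta$, and the choice of $j_0$. This proves (19).

By (15), (18) and (19),
$$0\le S\le2\sum_j\kappa_jT_j.$$
Since $S1=1$, the matrix $S$ is a smoother.

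**Step 4: bounding the sample error.** The column sums of $S$ are at most $2\sum_j\kappa_j2^{Cj}\le C$. Both $T_j$ and $Q_j$ have rank at most $q|\mathcal B_j|$. By (13) and (18), $\operatorname{rank}S\le Ch^{-d}$. Now (6) gives $\|H_r(S)\|_F^2\le Ch^{-d}$.

**Step 5: bounding the approximation error.** Put $\Pi_j=(I-Q_j)\cdots(I-Q_J)$ and $\Pi_{J+1}=I$. For any $g$, the vectors $w_j=g-\Pi_jg$ satisfy
$$w_j=Q_jg+(I-Q_j)w_{j+1}.$$
Downward induction with (14) gives $\|w_j\|_{(j-1)}\le36L_j^2\|g\|_\infty$.

Now let $j_0<k\le J$ and $\|g\|_{(k)}\le1$. Then $\|\Pi_{j+1}g\|_{(k)}\le Cj^6$ for all $j\ge k$. Unrolling (17) gives
$$Ag=\sum_{j\ge k}\kappa_j(I-T_j)\Pi_{j+1}g+A_{k-1}(I-Q_k)\Pi_{k+1}g.$$
By (14) and (15), this is a decomposition $Ag=g'+e$ with
$$\|g'\|_{(k)}\le Ck^6\kappa_k,\qquad\|e\|_\infty\le Ck^9\eta_k.$$
Apply this $r$ times, using $\|A\|_\infty\le2$ on the error terms. By (11), we obtain
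$$\|A^rg\|_\infty\le C(k^6\kappa_k)^r\|g\|_{(k)}.\tag{20}$$
For $k=j_0$, (20) holds trivially, because $j_0$ is a constant.

On each class of $\mathcal B_j$, let $f_j$ be the Taylor polynomial of $f$ at one of its inputs. Put $f_{J+1}=0$. By (5) and $\ell_{J+1}>1$,
$$\|f-f_{j_0}\|_\infty\le Ch^s,\qquad\|f_j-f_{j+1}\|_{(j)}\le C\ell_{j+1}^s.$$
Therefore, by (11) and (20),
$$\|A^rf\|_\infty\le Ch^s+Ch^s\sum_{j\ge j_0}j^{6r}\,2^{(j+1)s}\,(h/\ell_j)^{\alpha r-s}.$$
Here $\alpha r>s$, and $\log(\ell_j/h)$ grows quadratically in $j$ and does not depend on $h$. The series is therefore bounded by a constant. This proves the proposition and Theorem 1. ∎

### F. Proof of Theorem 2

Let $R$ be the risk under consideration, and put $A=I-S$ and $H=H_r(S)$. Since $H1=1$, we have $R>0$. Use the norm $\|\cdot\|=\|\cdot\|_\infty$ for $\mathcal R_\infty$, and $\|\cdot\|=m^{-1/2}\|\cdot\|_2$ for $\mathcal R$.

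Let $f$ be a coordinate function $x^{(l)}$ or the function $|x|^2$. A fixed multiple of $f$ lies in $\mathcal F^s$, so $\|A^rf\|\le C\sqrt R$. We claim that
$$\|(I-S^t)f\|\le CR^{1/(2r)},\qquad1\le t\le r.\tag{21}$$

For $r=1$ this is immediate. For $r\ge2$, the powers of $S$ are uniformly bounded in the chosen norm. Hence so are the matrices $e^{-\tau A}=e^{-\tau}e^{\tau S}$ for $\tau\ge0$. Taylor's formula gives
$$\Big\|\sum_{t<r}\frac{(-\tau)^t}{t!}A^tf\Big\|\le C(1+\tau^r\sqrt R).$$
This polynomial in $\tau$ is bounded by $C$ on $[0,R^{-1/(2r)}]$. By Lagrange interpolation, its linear coefficient satisfies $\|Af\|\le CR^{1/(2r)}$. Since $I-S^t=(I+\dots+S^{t-1})A$, (21) follows.

Next, observe that
$$\sum_j(S^t)_{ij}|x_j-x_i|^2=\big((S^t-I)|x|^2\big)_i-2\sum_lx_i^{(l)}\big((S^t-I)x^{(l)}\big)_i,$$
and that $|H|\le\sum_{t=1}^r\binom rtS^t$. By (21) and Markov's inequality, at least half of the rows satisfy
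$$\sum_j|H_{ij}|\,|x_j-x_i|^2\le CR^{1/(2r)}.$$
Each row of $H$ sums to one. In the rows just described, the entries with $|x_j-x_i|\le C'R^{1/(4r)}$ therefore sum to at least $1/2$. On the grid there are at most $C(1+mR^{d/(4r)})$ such entries. By Cauchy–Schwarz,
$$R\ge\frac1m\|H\|_F^2\ge\frac c{1+mR^{d/(4r)}}.$$
This implies $R\ge cm^{-4r/(4r+d)}$. ∎

### G. Proof of the Corollary

The designs and smoothers that satisfy a given bound on $\mathcal R$ form a compact set, so the smoothers can be selected measurably. Let $x_0\sim\rho_X$ be the new input, and let $y$ be the output vector including its unobserved output $y_0$. Then $\hat f(x_0)=(Hy)_0-H_{00}y_0$. Conditionally on the ordered inputs and the position of $x_0$,
$$\mathbf E\big(\hat f(x_0)-f_\rho(x_0)\big)^2\le2(Hf_\rho-f_\rho)_0^2+4M^2\sum_jH_{0j}^2 .$$
By exchangeability, the position of $x_0$ is uniform and independent of the ordered design. Averaging over that position bounds the right side by $(2+4M^2)\mathcal R(H)$. Theorems 1 and 3, applied to $m+1$ inputs, complete the proof. ∎

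## V. Conclusion

A fixed number of rounds of local averaging can attain the minimax rate on every design, provided that the weights are adapted to the inputs. Under a uniform bias requirement, $r$ rounds of one smoother reach order exactly $2r$. In mean square, two rounds reach every order.

These results describe what is possible in principle. The weights depend on $s$, the constants grow quickly with $s$ and $d$, and no numerical advantage is claimed. Two questions remain open. One is whether the logarithms in Theorem 3(ii) can be removed for twicing when $s\ge4$. The other is whether symmetric smoothers can attain order $2r$ on every design for all $r$.
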